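# THE CONVERGENCE RATE OF THE DAI–YUAN CONJUGATE GRADIENT METHOD ON QUADRATICS UNDER RANDOM LINE SEARCH ERRORS

Claude

*Autonomous unpublished manuscript*

**Abstract:** On convex quadratics, the worst-case optimality gap after $N$ exact line searches is of order $N^{-2}$ for conjugate gradients and $N^{-1}$ for steepest descent. We determine how much of this advantage survives when the step lengths carry independent, identically distributed relative errors. For the Dai–Yuan method the exponent is $3/2$. If the errors lie in a suitable range, which includes the strong Wolfe range with $\sigma<1/3$, the expected gap is $O(N^{-2}+sN^{-3/2})$ uniformly in the dimension, where $s$ is their standard deviation. The exponent cannot be raised for any error law whose density is bounded above and away from zero on its supporting interval. With restarts, errors in any weak Wolfe range give $O(\kappa^{2/3})$ iterations per digit near a minimizer of a $C^2$ function at which the Hessian has condition number $\kappa$. In contrast, damped hybrid methods such as Kaelo's are no better than order $N^{-1}$ when all steps overshoot by a fixed margin.

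**Key words:** *conjugate gradient, Wolfe conditions, random line search errors, acceleration, lower bounds*

**Mathematics Subject Classification:** *90C06, 90C30, 65K05*

## 1 Introduction

Nonlinear conjugate gradient methods solve

$$\min\{f(x):x\in\mathbb R^n\}\tag{1.1}$$

by the iteration

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_k=-g_k+\beta_kd_{k-1},\tag{1.2}$$

where $g_k=\nabla f(x_k)$. With $y_{k-1}=g_k-g_{k-1}$, the parameters of Fletcher and Reeves (FR) [8] and of Dai and Yuan (DY) [4] are

$$\beta_k^{FR}=\frac{\|g_k\|^2}{\|g_{k-1}\|^2},\qquad \beta_k^{DY}=\frac{\|g_k\|^2}{d_{k-1}^Ty_{k-1}}.$$

These methods can jam [17], which has led to many hybrid parameters, such as that of Touati-Ahmed and Storey [19]. The parameters of Dai and Wen [5], Yueting and Mingyuan [20] and Kaelo [10] all damp the DY value, in the sense that

$$0\le\beta_k\le\frac{\|g_k\|^2}{\mu|g_k^Td_{k-1}|+d_{k-1}^Ty_{k-1}},\qquad\mu>1.\tag{1.3}$$

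From (1.3), Kaelo deduces sufficient descent and $\liminf\|g_k\|=0$ under the weak Wolfe conditions

$$f(x_{k+1})\le f(x_k)+\delta\alpha_kg_k^Td_k,\qquad g_{k+1}^Td_k\ge\sigma g_k^Td_k,\qquad 0<\delta<\sigma<1.\tag{1.4}$$

Steepest descent has these two properties as well. The reason to prefer (1.2) is its speed on quadratics. Let $f$ be a convex quadratic with minimum $f^*$ and Hessian of norm at most $L$, and let $R$ be the distance from $x_0$ to the minimizers. Exact line searches give the optimal order $LR^2/N^2$ for $f(x_N)-f^*$ [15]. Much less is known for inexact searches. Lenard [13] keeps fast local convergence by making the errors tend to zero. Dixon [7] corrects for them with additional vectors, and Karimi and Vavasis [11] add accelerated gradient steps. The worst-case bounds of Das Gupta et al. [6] assume exact searches. We know of no published accelerated bound for the unmodified FR or DY method under errors that do not tend to zero.

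We measure the error $e_k$ of a line search by

$$\nabla f(x_k+\alpha_kd_k)^Td_k=e_k\,g_k^Td_k.\tag{1.5}$$

On a quadratic, $\alpha_k$ is then $1-e_k$ times the exact step, and (1.4) says that $2\delta-1\le e_k\le\sigma$. The strong Wolfe conditions also require $|e_k|\le\sigma$. We take the $e_k$ independent and identically distributed in $[e_-,e_+]\subset(-1,1)$, with any mean and with standard deviation $s$. Raydan and Svaiter [18] used such randomly relaxed steps for steepest descent.

Our main results are an upper and a lower bound for the DY method on convex quadratics. If $1+e_+<2(1+e_-)$, then

$$\mathbb E[f(x_N)-f^*]\le CLR^2\left(N^{-2}+sN^{-3/2}\right),\tag{1.6}$$

where $C$ depends only on $e_\pm$ (Theorem 3.3). If the errors have a density bounded above and away from zero on $[e_-,e_+]$, however short this interval is, no exponent above $3/2$ is valid uniformly in the dimension (Theorem 4.6).

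Section 2 describes the method and a quantity that it nearly conserves. Section 3 proves (1.6) and a local result for nonquadratic functions, and Section 4 proves the lower bound. Section 5 treats the FR method and the class (1.3). Section 6 concludes.

## 2 Description of the Method

**Algorithm 2.1.** DY method with random line search errors

1. Choose $x_0$, and set $d_0=-g_0$ and $k=0$.
2. If $g_k=0$, stop. All later iterates equal $x_k$.
3. Draw $e_k$, and let $\alpha_k$ be the least positive solution of (1.5).
4. Form $x_{k+1}$ and $d_{k+1}$ from (1.2) with $\beta_{k+1}^{DY}$, increase $k$, and return to Step 2.

For a convex quadratic we translate and scale so that $f(x)=\frac12x^TAx$, $0\preceq A\preceq I$ and $R=\|x_0\|$. Put

$$\omega_k=1-e_k,\qquad p_k=\frac{d_k}{-g_k^Td_k},\qquad Q_k=2f(x_k),$$

$$a_k=\|g_k\|^2,\qquad b_k=p_k^TAp_k,\qquad W_k=a_kb_k.$$

The DY formula gives $-g_{k+1}^Td_{k+1}=a_{k+1}/\omega_k$. An iteration therefore consists of the two half-steps

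$$x_{k+1}=x_k+\frac{\omega_k}{b_k}p_k,\qquad p_{k+1}=p_k-\frac{\omega_k}{a_{k+1}}g_{k+1}.\tag{2.1}$$

Since $\alpha_k=\omega_{k-1}\omega_k/W_k$ for $k\ge1$, the number $W_k$ is essentially the inverse step length.

We often drop the index $k$. The next value of a quantity $Z$ is $Z^+$, its increment is $\Delta Z=Z^+-Z$, and $\mathcal DZ$ is the conditional mean of $\Delta Z$ given $e_0,\dots,e_{k-1}$. The letters $c,C$ denote positive constants that may change from line to line.

For a symmetric $B$ commuting with $A$, define

$$m_B=g^TBp,\qquad\rho_B=g^TBg/a,\qquad\nu_B=p^TABp/b.$$

Then $\rho_A,\nu_A\in[0,1]$ and $|m_A|\le\sqrt W$. The value of $W$ between the half-steps is $\tilde W=a^+b=W+2\omega m_A+\omega^2\nu_A$, and the triangle inequality gives

$$|\sqrt{\tilde W}-\sqrt W|\le2\sqrt{\nu_A},\qquad|\sqrt{W^+}-\sqrt{\tilde W}|\le2\sqrt{\rho_A^+}.\tag{2.2}$$

Moreover $\rho_B^+=\varphi_B(\omega)$, where

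$$\varphi_B(t)=\rho_B+\frac{2t\xi_B+t^2\zeta_B}{W+2tm_A+t^2\nu_A},\qquad\xi_B=m_{AB}-\rho_Bm_A,\quad\zeta_B=\nu_{AB}-\rho_B\nu_A.\tag{2.3}$$

Finally, set

$$\bar\omega=\frac{\mathbb E\omega^2}{\mathbb E\omega},\qquad\theta=\omega(\omega-\bar\omega),\qquad\gamma=\frac{\mathbb E[\theta\omega]}{\mathbb E\omega},\qquad\Theta=\mathbb E\theta^2.$$

These choices give

$$\mathbb E\theta=0,\qquad\mathbb E[(\theta-\gamma)\omega]=0,\qquad\mathbb E[(\theta-\gamma)\omega^2]=\Theta.\tag{2.4}$$

**Lemma 2.2.** *Let $W_B(g,p)$ be a smooth function such that, for all $g,p$,*

$$\partial_tW_B(g+tAp,p)|_{t=0}=2bm_B,\qquad\partial_tW_B(g,p-tg)|_{t=0}=-2am_B.\tag{2.5}$$

*Put $I_B=W_B+\bar\omega m_B$ and $J_B=I_B-\gamma\rho_B$. Then*

$$\Delta m_B=\omega(\nu_B-\rho_B^+),\qquad\Delta W_B=-\omega\Delta m_B,\qquad\Delta I_B=\theta(\rho_B^+-\nu_B),\tag{2.6}$$

$$\Delta J_B=\theta(\rho_B-\nu_B)+(\theta-\gamma)(\varphi_B(\omega)-\rho_B).\tag{2.7}$$

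*One may take $W_A=W$. In particular, $|\Delta W|\le4$.*

*Proof.* In the first half-step $b$ is constant and $m_B$ moves linearly to $\tilde m_B=m_B+\omega\nu_B$. By (2.5), $W_B$ increases by $\omega(m_B+\tilde m_B)$. In the second, $a$ is constant and $m_B$ moves linearly to $m_B^+=\tilde m_B-\omega\rho_B^+$, so $W_B$ decreases by $\omega(\tilde m_B+m_B^+)$. The formulas follow. □

For constant errors $I_B$ is conserved. It is an analogue of the integrals of the billiard in an ellipsoid [14].

## 3 Convergence Rate of the Method

Let $\Gamma=(1+e_+)/(1+e_-)$, and fix $\chi\in(0,1]$ with $\chi\Gamma<2$. Constants in this section depend only on $e_\pm$ and $\chi$.

The first lemma is deterministic. It uses extrapolated points in the manner of Nesterov [16], and its form resembles Güler's bound for accelerated proximal steps [9].

**Lemma 3.1.** *For any errors in $[e_-,e_+]$, if $g_N\ne0$, then*

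$$Q_N-(1-\chi)Q_0\le CR^2/\Sigma_N^2,\qquad\text{where}\quad\Sigma_N=\sum_{k<N}W_k^{-1/2}.$$

*Proof.* Put $\hat Q_k=Q_k-(1-\chi)Q_0$ and assume $\hat Q_N>0$. From (2.1) and $g_k^Tp_k=-1$,

$$\hat Q_k-\hat Q_{k+1}=\frac{\omega_k(1+e_k)}{b_k},\qquad\|p_{k+1}\|^2-\|p_k\|^2=\frac{\omega_k(1+e_k)}{a_{k+1}}.$$

In particular, $0<\hat Q_k\le\chi Q_k$ for $k\le N$. Let $\mathcal T=[(1+e_+)^{-1},(1+e_-)^{-1}]$ and

$$M_k=\max_{t\in\mathcal T}\|x_k+t\hat Q_kp_k\|^2.$$

For $t\in\mathcal T$ we have $x_{k+1}+t\hat Q_{k+1}p_k=x_k+t'\hat Q_kp_k$, where $t'$ is a convex combination of $t$ and $(1+e_k)^{-1}$. The squared norm of this vector is thus at most $M_k$. Replacing $p_k$ by $p_{k+1}$ on the left changes the squared norm by

$$\frac{t\omega_k\hat Q_{k+1}}{a_{k+1}}\Big(t(1+e_k)\hat Q_{k+1}-2Q_{k+1}\Big)\le-t\omega_k\Big(\frac2\chi-\Gamma\Big)\frac{\hat Q_{k+1}^2}{a_{k+1}}.$$

Hence $M_{k+1}\le M_k-c\hat Q_{k+1}^2/a_{k+1}$. Since $Q_0^2/a_0\le R^2$, we have $M_0\le CR^2$, and so $\sum_{k\le N}\hat Q_k^2/a_k\le CR^2$. Also

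$$\sum_{k<N}\frac1{b_k\hat Q_k^2}\le C\sum_{k<N}\frac{\hat Q_k-\hat Q_{k+1}}{\hat Q_k\hat Q_{k+1}}\le\frac C{\hat Q_N}.$$

The Cauchy–Schwarz inequality now gives $\Sigma_N^2\le CR^2/\hat Q_N$. □

**Lemma 3.2.** *We have $\mathbb EW_k^2\le C(1+s^2k)$, where $W_k=0$ after termination.*

*Proof.* The number $\bar\omega$ minimizes $t\mapsto\mathbb E[\omega(\omega-t)^2]$, so

$$\gamma\,\mathbb E\omega=\mathbb E[\omega(\omega-\bar\omega)^2]\le2s^2.$$

Thus $0\le\gamma\le Cs^2$ and $\Theta\le4s^2$, and (2.7) gives $\mathbb E(\Delta J_A)^2\le Cs^2$.

Let $W\ge64$. By (2.3), the function $\psi(t)=\varphi_A(t)-\rho_A-2t\xi_A/W$ and its derivative are $O(1/W)$ on $[0,2]$. By (2.4) and (2.7),

$$\mathcal DJ_A=\mathbb E[\theta(\psi(\omega)-\psi(\bar\omega))]-\gamma\,\mathbb E\psi(\omega)=O(s^2/W).$$

Since $|J_A-W|\le2\sqrt W+\gamma$ and $W_0\le1$, there is a constant $K$, larger than the initial value of $J_A$, such that $J_A\ge K$ implies $W\ge64$ and $J_A\le2W$. The inequality

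$$(J_A^+-K)_+^2\le(J_A-K)_+^2+2(J_A-K)_+\Delta J_A+(\Delta J_A)^2$$

shows that $\mathbb E(J_A-K)_+^2$ grows by at most $Cs^2$ per step. We set $J_A=0$ at termination, which by (2.2) can occur only from $W\le4$. The claim follows. □

**Theorem 3.3 (Upper bound).** *For every convex quadratic that has a minimizer, Algorithm 2.1 satisfies*

$$\mathbb E\big(f(x_N)-f^*-(1-\chi)(f(x_0)-f^*)\big)_+\le CLR^2\left(N^{-2}+sN^{-3/2}\right).$$

*If $\Gamma<2$, for example if $|e_k|\le\sigma<1/3$, we may take $\chi=1$ and obtain (1.6).*

*Proof.* By Jensen's inequality, $\Sigma_N^{-2}\le N^{-3}\sum_{k<N}W_k$. Apply Lemmas 3.1 and 3.2. □

**Corollary 3.4.** *Let $f$ be $C^2$ near a local minimizer $x^*$ at which the Hessian is positive definite with condition number $\kappa$. Let $[e_-,e_+]\subset(-1,1)$ be arbitrary. Restart Algorithm 2.1 every $N$ steps, where $N\ge C(\sqrt\kappa+(s\kappa)^{2/3})$ is fixed. If $x_0$ is close enough to $x^*$, then for all $j$*

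$$\mathbb E[f(x_{jN})-f(x^*)]\le\Big(1-\frac1{4\Gamma}\Big)^j(f(x_0)-f(x^*)).$$

*Proof.* Take $\chi=1/(2\Gamma)$. For the quadratic model at $x^*$ we have $LR^2\le\kappa Q_0$, so Theorem 3.3 gives $\mathbb E\max\{Q_N/Q_0,1-\chi\}\le1-3\chi/4$.

As $t\to0$, the functions $t^{-2}(f(x^*+tx)-f(x^*))$ tend to this model in $C^2$ on bounded sets. In particular, all steps near $x^*$ decrease $f$. Scale the starting point to have norm one. Until the gap falls below the fraction $1-\chi$ of its initial value, $a_k$ stays away from zero and $p_k$ stays bounded for $k\le N$. These iterates therefore converge to those of the model, uniformly in the starting point and the errors. Near $x^*$, each cycle thus multiplies the gap by a factor with conditional mean at most $1-\chi/2$. □

## 4 Sharpness of the Rate

**Assumption 4.1.** *The errors have a density that is bounded above and away from zero on $[e_-,e_+]$, where $e_-<e_+$.*

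We construct a quadratic with one isolated eigenvalue and a continuous band of small ones. The isolated eigenvalue makes $W_k$ grow, so that $\Sigma_N$ is at most about $N^{3/4}$. On the band, $N$ iterations then achieve no more than a polynomial of about that degree.

Fix $\epsilon\in(0,1/4)$ and put $q=3/2+2\epsilon$. For a small $\eta>0$ to be chosen, let $\mathsf M$ be the unit mass at $1$ plus the measure $\lambda^{\epsilon-1}d\lambda$ on $(0,\eta]$. Let $A$ be multiplication by $\lambda$ on $L^2(\mathsf M)$, and let $x_0=1$. The preceding lemmas hold unchanged in this space. We have $x_k=X_k(\lambda)$ and $p_k=\lambda P_k(\lambda)$, where $X_0=1$, $P_0=-1/a_0$ and

$$X_{k+1}=X_k+\frac{\omega_k}{b_k}\lambda P_k,\qquad P_{k+1}=P_k-\frac{\omega_k}{a_{k+1}}X_{k+1}.\tag{4.1}$$

If a polynomial $X$ has degree at most $d$ and $X(0)=1$, Markov's inequality for $X'$ gives $|X|\ge1/2$ on a subinterval of $[0,\eta]$ of length $\eta/(4d^2)$. Hence

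$$\int_0^\eta X^2\lambda^t\,d\lambda\ge c_\eta d^{-2-2t},\qquad0\le t\le2.\tag{4.2}$$

Since $a_k\le Q_0$, it follows that $|\log a_k|\le C_\eta\log N$ for $k\le N$ and $N\ge2$.

Let $\Pi$ be the projection onto the eigenvalue $1$. Direct differentiation shows that (2.5) holds for

$$W_\Pi=g(1)^2p(1)^2+\int_0^\eta\frac{\lambda g(1)^2p^2+p(1)^2g^2-2\lambda g(1)p(1)gp}{1-\lambda}\,d\mathsf M.$$

It then also holds for $A'=A-\Pi$ and $W_{A'}=W-W_\Pi$. Write

$$w=\big(g(1)/\sqrt a,\ p(1)/\sqrt b\big),\qquad u=\rho_\Pi=w_1^2,\qquad v=\nu_\Pi=w_2^2,\qquad m=m_\Pi,$$

$$h=u+v,\qquad S=h(2-h),\qquad\mathcal E=Wh+v.$$

Then $u,v\in[0,1]$, $m^2=Wuv$ and $|u-v|\le S$. Also

$$w_1^+=\frac{\sqrt Ww_1+\omega w_2}{\sqrt{\tilde W}},\qquad w_2^+=\frac{\sqrt{\tilde W}w_2-\omega w_1^+}{\sqrt{W^+}}.\tag{4.3}$$

This linear map is invertible, so $h>0$ at every step.

We first treat large $W$, by the method of perturbed test functions [12]. The sign $\asymp$ denotes equality up to constant factors.

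**Lemma 4.2.** *There are $\Lambda\ge100$ and $r_0\in(0,1/8]$ with the following property. For $0<r\le r_0$ and $\eta\le\eta_0(r)$ there are functions $\Psi,\Phi$ of $(g,p)$, defined for $W\ge\Lambda-4$, such that on this set*

$$I_\Pi\asymp\mathcal E,\qquad\Psi\asymp W^{q-1}\mathcal E,\qquad\mathcal E^{-r}\le\Phi\asymp W^{q+r}\mathcal E^{-r},$$

*uniformly in $r$ and $\eta$. For $W\ge\Lambda$ and $k<N$, with constants that may depend on $r$ and $\eta$,*

$$\mathcal D\Psi\ge cW^{q-2}S,\tag{4.4}$$

$$\mathcal D\Phi\le W^{q-2}\big(CS-c(2-h)\big),\tag{4.5}$$

$$\Delta(W^{q-2}m\log a)\ge W^{q-2}(ch-CS\log N).\tag{4.6}$$

*Proof.* Let $\iota=\sqrt\eta+W^{-1/2}$, which is small when $\Lambda$ is large and $\eta$ is small. The constants in $O(\cdot)$ depend only on $\epsilon$ and the error law.

*Increments.* We have $|m_A-m|\le\sqrt{\eta W}(2-h)$, $0\le\rho_A-u\le\eta(1-u)$ and $0\le\nu_A-v\le\eta(1-v)$. Therefore

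$$\xi_\Pi=m(1-u)+O(\iota S\sqrt W),\qquad\zeta_\Pi=v(1-u)+O(\iota S).$$

The second half-step gives $W^+\Delta v=-2\omega(\tilde m_\Pi-v\tilde m_A)+\omega^2(u^+-v\rho_A^+)$. Together with (2.3) and (2.6), this yields

$$\Delta u=\frac{2\omega m(1-u)}W+O\Big(\frac{\iota S}{\sqrt W}\Big),\qquad\Delta v=-\frac{2\omega m(1-v)}W+O\Big(\frac{\iota S}{\sqrt W}\Big),$$

$$\Delta m=\omega(v-u)+O(S/\sqrt W),\qquad\Delta W=O(2-h).$$

For a fixed polynomial $\psi(u,v)$, it follows that

$$\Delta(m\psi)=\omega\mathcal L\psi+O(\iota S),\qquad\mathcal L\psi=(v-u)\psi+2uv\big[(1-u)\psi_u-(1-v)\psi_v\big].\tag{4.7}$$

The error improves to $O(\iota Sh)$ if $\psi(0,0)=0$.

Expanding (2.3) to second order in $t$, and using (2.4) and (2.7), we get

$$\mathcal DJ_B=\frac\Theta W\Big(\zeta_B-\frac{4\xi_Bm_A}W\Big)+O\Big(\frac{|\xi_B|}{W^2}+\frac{|\zeta_B|}{W^{3/2}}\Big).$$

In particular,

$$\mathcal DJ_\Pi=\frac\Theta W\big(v(1-u)(1-4u)+O(\iota S)\big),\qquad|\Delta J_{A'}|+W|\mathcal DJ_{A'}|=O(\eta(2-h)).\tag{4.8}$$

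Take $\psi=-1+(\frac32+\epsilon)(u-v)+\frac43uv$, and set $G=2v(1-u)(1-4u)+\mathcal L\psi$. Expansion verifies the identity

$$G+(q-1)(u-v)^2=\epsilon S+(1-2\epsilon)h(1-u)(1-v).\tag{4.9}$$

Define

$$F=J_\Pi+\frac{\Theta}{2\,\mathbb E\omega}\frac{m\psi}W,\qquad Y=F+J_{A'}.$$

Both $I_\Pi$ and $F$ equal $W(h-uv+O(\iota h))$, so they are comparable to $\mathcal E$. Also $Y=W(1+O(\iota))$. By (2.7), (4.7) and (4.8),

$$\Delta F=\theta(u-v)+O(\iota S),\qquad\mathcal DF=\frac\Theta{2W}\big(G+O(\iota S)\big).\tag{4.10}$$

*Proof of (4.4).* Let $\Psi=Y^{q-1}F$ and $z=F/Y$, so that $z\asymp h$ and $z\le1+O(\iota)$. Taylor's formula with (4.8) and (4.10) gives

$$\mathcal D\Psi=\frac\Theta2Y^{q-2}\Big[(1+(q-1)z)\big(G+(q-1)(u-v)^2\big)+(q-1)(1-z)(u-v)^2+O(\iota S)\Big].$$

The terms involving $J_{A'}$ belong to the remainder because each carries a factor $z$ or $\Delta F$. By (4.9), the bracket is at least $\epsilon S/2$ for small $\iota$.

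*Proof of (4.5).* Let

$$U=\log F-\frac\Theta{4\,\mathbb E\omega}\frac{m(u-v)}{F^2},\qquad\Phi=Y^{q+r}\exp(-rU).$$

We have $G=h+O(h^2)$ and $\mathcal L(u-v)=2uv(2-h)-(u-v)^2$. Thus (4.7) and (4.10) give $W|\Delta U|+W^2|\mathcal DU|=O(2-h)$ and

$$\mathcal DU=\frac\Theta{4W^2}\Big[2-\frac{2(u-v)^2}{h^2}-\frac{4uv-(u-v)^2}{h^2}+O(h+\iota)\Big]=\frac\Theta{4W^2}\big(1+O(h+\iota)\big).$$

Similarly, $W|\Delta\log Y|+W^2|\mathcal D\log Y|=O((2-h)(h+\eta))$. Hence, for small $\iota$,

$$W^2\mathcal D\Phi/\Phi\le\min\big\{C(2-h),\ -cr+Cr^2+C(h+\eta)\big\}.$$

Choose $r_0$ small, then a small $h_0=h_0(r)$, and take $\eta\le h_0$. Since $\Phi\asymp W^qh^{-r}$, the second bound proves (4.5) for $h\le h_0$. The first proves it for $h>h_0$, where $2-h\le S/h_0$.

*Proof of (4.6).* We have $\Delta(W^{q-2}m)=O(W^{q-2}S)$ and

$$m\,\Delta\log a=m\log(\tilde W/W)=2\omega uv+O(\iota h).$$

Now use $2uv\ge h-S$ and $|\log a^+|\le C_\eta\log N$. □

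Define $\bar\Psi=\Psi$ and $\bar\Phi=\Phi$ for $W\ge\Lambda$, and $\bar\Psi=0$ and $\bar\Phi=\mathcal E^{-r}$ for $W<\Lambda$. The next lemma shows that the isolated component is amplified when it is small.

**Lemma 4.3.** *One can fix $r$ and $\eta$ in Lemma 4.2, and constants $\tau_0,\ell_0,c>0$, so that the following holds. If $W_k<\Lambda$ and $\mathcal E_k\le\tau_0$, then for some $\ell\le\ell_0$ depending only on $W_k$, the conditional mean of $\bar\Phi_{k+\ell}$ is at most $\bar\Phi_k-c$.*

*Proof.* First let $W,\mathcal E,\eta\le\Lambda_0$, where $\Lambda_0$ is small. Then $\nu_A\le2\Lambda_0$ and $\tilde W\le C\Lambda_0$. By (4.3), $W^+v^+=\Xi(\omega)^2/\tilde W$, where

$$\Xi(t)=Ww_2+t(2m_Aw_2-\sqrt Ww_1)-t^2(1-\nu_A)w_2.$$

On the band, the triangle inequality gives $W^+(1-v^+)\le(\sqrt{\tilde W}+2\sqrt\eta)^2$. Hence

$$1/\mathcal E^+\le1/v^+\le1+C\Lambda_0^2/\Xi(\omega)^2.$$

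The quadratic $\Xi$ has a coefficient of size at least $c\sqrt{\mathcal E}$, and $\omega$ has a bounded density. So $\mathbb P\{|\Xi(\omega)|\le t\sqrt{\mathcal E}\}\le C\sqrt t$, and

$$\mathbb E(\mathcal E^+)^{-1/8}\le1+C\Lambda_0^{1/4}\mathcal E^{-1/8}\le\tfrac12\mathcal E^{-1/8}$$

once $\Lambda_0$ is fixed small enough. Jensen's inequality gives $\mathbb E(\mathcal E^+)^{-r}\le2^{-8r}\mathcal E^{-r}$, so $\ell=1$ works.

Now let $W\in[\Lambda_0,\Lambda]$. As $\tau_0,\eta\to0$, (2.2) shows that over any bounded number of steps the maps (4.3) tend uniformly to the independent matrices $M(\omega_j/\sqrt W)$, where

$$M(t)=\begin{pmatrix}1&t\\-t&1-t^2\end{pmatrix}.$$

We use Furstenberg's theorem [2, Part A, Chapters II and III] in the following form. Let $M^{(\ell)}$ be a product of $\ell$ bounded, independent, identically distributed matrices in $SL_2(\mathbb R)$. If their support preserves neither a positive definite form nor a finite set of lines, then $\ell^{-1}\mathbb E\log\|M^{(\ell)}w\|$ has a positive limit, uniformly in unit vectors $w$.

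A form preserved for $t$ in an interval would be preserved for all $t$, which is impossible because $M(t)$ is unbounded. A line in a finite invariant set would have the same image for all $t$ in the interval, hence for all real $t$, and would be fixed because $M(0)=I$. But $M(1)$ has no real eigenvector. So the theorem applies.

By compactness of $[\Lambda_0,\Lambda]$, we can choose $\ell=\ell(W)$ bounded, with $\mathbb E\log\|M^{(\ell)}w\|\ge1$ for all unit $w$. For small $r$, this gives $\mathbb E\|M^{(\ell)}w\|^{-2r}\le1-r$. Passing to a multiple of $\ell$ makes this mean as small as we wish. Since $\bar\Phi\asymp\|w\|^{-2r}$ for $\Lambda_0/2\le W\le2\Lambda$, the conditional mean of $\bar\Phi_{k+\ell}$ is at most $\bar\Phi_k/2$ when $\tau_0$ and $\eta$ are small. □

From now on $r$ and $\eta$ are fixed, and constants may depend on them. Let $V=\nu_{A^2}-\nu_A^2$. This is the variance of $\lambda$ under the probability measure $\lambda^3P_k^2\,d\mathsf M/b_k$. The identity in the next proof is a version of Carmona's formula [3].

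**Lemma 4.4.** *For all errors in $[e_-,e_+]$ and all $k$, we have $W_k,\tilde W_k\ge c$. If $W_k\le K$, then $V_k+V_{k+1}\ge c_K>0$.*

*Proof.* Let $j\ge1$, $k\in\{j-1,j\}$ and $t=\sqrt{b_k/a_j}$. Let $(X_k^\circ,P_k^\circ)$ solve (4.1), with the same coefficients, from $(1,0)$. Both half-steps have determinant one, so $X_jP_k^\circ-X_j^\circ P_k=1/a_0$.

Induction on (4.1) shows that $-P_k/X_j$ has positive imaginary part when $\operatorname{Im}\lambda>0$. Consequently

$$\frac{P_k^\circ-itX_j^\circ}{P_k-itX_j}$$

has no poles in the closed upper half-plane. Comparison of leading coefficients shows that it is asymptotic to $-a_0b_0/(\omega_0\lambda)$ at infinity. On the real axis its imaginary part is $t/(a_0(P_k^2+t^2X_j^2))$. Cauchy's theorem on large half-discs gives

$$\int_{\mathbb R}\frac{d\lambda}{X_j^2/a_j+P_k^2/b_k}=\frac{\pi a_0^2b_0}{\omega_0}\sqrt{a_jb_k}.$$

By the Cauchy–Schwarz inequality, every interval $I\subset[\eta/2,\eta]$ satisfies

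$$\int_I\big(X_j^2/a_j+P_k^2/b_k\big)\,d\lambda\ge\frac{c|I|^2}{\sqrt{a_jb_k}}.\tag{4.11}$$

The left side is bounded, by the definitions of $a_j$ and $b_k$. This proves the first claim.

For the second, choose $I$ of length $\eta/20$ at distance at least $\eta/20$ from the values of $\nu_A$ at steps $k$ and $k+1$. Then

$$\int_I\big(P_k^2/b_k+P_{k+1}^2/b_{k+1}\big)\,d\lambda\le C(V_k+V_{k+1}).$$

By (4.1), $X_{k+1}/\sqrt{a_{k+1}}$ is a combination of $P_k/\sqrt{b_k}$ and $P_{k+1}/\sqrt{b_{k+1}}$ with coefficients bounded in terms of $K$. Apply (4.11) with $j=k+1$. □

By (2.2), (4.3) and Lemma 4.4, each step changes $W$, $h$ and $\mathcal E$ by bounded factors.

**Lemma 4.5.** *For $\tau>0$, let $T_\tau$ be the expected number of $k<N$ with $W_k<\Lambda$ and $\mathcal E_k\ge\tau$. Then $T_\tau\le C_\tau N^{q/2}$.*

*Proof.* We first prove a claim. Let $B=A$ or $B=\Pi$, suppose $W\le K$, and if $B=\Pi$ suppose also $I_\Pi\ge\tau_1>0$. Then, with conditional probability at least $c$, $I_B$ increases by at least $c$ within $\ell$ steps. Here $c$ and $\ell$ depend on $K$ and $\tau_1$.

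Put $\phi=\varphi_B-\nu_B$. By Lemma 4.4, its first two derivatives are bounded on the support of $\omega$ while $W$ is bounded. The point $\bar\omega$ is interior to this support. For large $\ell$, call a state *flat* if

$$|\phi(\bar\omega)|\le1/\ell\qquad\text{and}\qquad\phi'(\bar\omega)\le1/\ell.$$

At a state that is not flat, consider the side of $\bar\omega$ on which $(\omega-\bar\omega)\phi(\bar\omega)\ge0$. It contains an interval of length $c/\ell$ on which

$$\Delta I_B=\omega(\omega-\bar\omega)\phi(\omega)\ge c\ell^{-3}.$$

Require $|\omega-\bar\omega|\le\ell^{-5}$ as long as the state is flat, for at most $\ell$ steps. This event has probability bounded below. On it, $I_A$ and $I_\Pi$ change by $O(\ell^{-4})$. So $W$ stays bounded independently of $\ell$, and if $B=\Pi$ then $h\ge c$. The claim follows if we show that these $\ell$ states cannot all be flat.

The function $(W+2tm_A+t^2\nu_A)(\varphi_B(t)-\varphi_B(\bar\omega))$ is quadratic in $t$. Expanding it about $\bar\omega$ and setting $t=0$ gives

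$$W(\rho_B-\varphi_B(\bar\omega))=\bar\omega^2\big(\nu_{AB}-\nu_A\varphi_B(\bar\omega)\big)-\bar\omega(W+2\bar\omega m_A+\bar\omega^2\nu_A)\phi'(\bar\omega).$$

At a flat state, therefore,

$$W(\rho_B-\rho_B^+)\ge\bar\omega^2(\nu_{AB}-\nu_A\nu_B)-C/\ell.\tag{4.12}$$

The bracket on the right is $V$ if $B=A$, and is $v(1-\nu_A)\ge vV$ if $B=\Pi$. In the latter case, flatness and (4.12) give $v=u^++O(1/\ell)$ and $u^+\le u+O(1/\ell)$. Since $h\ge c$, we get $u\ge c$ at every flat state, and then $v\ge c$ whenever the next state is also flat.

If all $\ell$ states were flat, dividing (4.12) by $W$, summing and using Lemma 4.4 would give $1\ge c\ell-C$. This is false for large $\ell$, which proves the claim.

Let $K_0$ bound $\Psi$ on $\Lambda-4\le W<\Lambda$. By (4.4), $\Psi^*=(\bar\Psi-K_0)_+$ is a submartingale. Start from $W<\Lambda$ and $\mathcal E\ge\tau$. Apply the claim with $B=A$ until $W\ge\Lambda$. This takes boundedly many steps, so at that time $I_\Pi\ge\tau_1$ for some $\tau_1=\tau_1(\tau)>0$. Next apply it with $B=\Pi$ until $W\ge K_1$. This also takes boundedly many steps, since $I_\Pi$ is bounded for $W\le K_1$. At the end, $\Psi\ge cK_1^{q-1}\tau_1\ge K_0+1$ if $K_1$ is large.

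So there are $\ell_1$ and $c_\tau>0$ such that $\Psi^*_{k+\ell_1}-\Psi_k^*$ has conditional mean at least $c_\tau$ at every step counted by $T_\tau$. Summing over $k$ and using Lemma 3.2, we obtain

$$c_\tau T_\tau\le\ell_1\,\mathbb E\Psi^*_{N+\ell_1}\le C_\tau N^{q/2}.\qquad\square$$

**Theorem 4.6 (Lower bound).** *Under Assumption 4.1, for every $\epsilon'>0$ there are strictly convex quadratics $f_N$ on $\mathbb R^{N+2}$ with $L=1$, and starting points with $R>0$, for which Algorithm 2.1 satisfies*

$$\mathbb P\big\{f_N(x_N)-f_N^*\ge R^2N^{-3/2-\epsilon'}\big\}\to1\qquad(N\to\infty).$$

*Proof.* Let $T$ be the expected number of $k<N$ with $W_k<\Lambda$. For a function $Z$ of the state, write

$$[Z]=\mathbb E\sum_{k<N,\ W_k\ge\Lambda}W_k^{q-2}Z_k.$$

Sum the increments of $\bar\Psi$. Compared with (4.4), a step into $\{W<\Lambda\}$ loses at most $C\mathcal E^+$. By Lemmas 3.2 and 4.5,

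$$[S]\le C\tau T+C_\tau N^{q/2}.\tag{4.13}$$

Next let $\tau\le\tau_0$ and sum the increments of $\bar\Phi\ge0$ over consecutive blocks starting before time $N$. Use the block of Lemma 4.3 when $W<\Lambda$ and $\mathcal E<\tau$, and a single step otherwise. A block of the first kind has length at most $\ell_0$ and mean increment at most $-c$. A single step obeys (4.5) if $W\ge\Lambda$, and has increment at most $C_\tau$ if $W<\Lambda$. With Lemma 4.5, this gives

$$T+[2-h]\le C[S]+C_\tau N^{q/2}.\tag{4.14}$$

The constants $C$ in (4.13) and (4.14) do not depend on $\tau$. Taking $\tau$ small, we find $T+[S]+[2-h]\le CN^{q/2}$.

Now sum (4.6). Each step with $W<\Lambda$ costs at most $C\log N$, and Lemma 3.2 bounds the terminal value. Thus $[h]\le CN^{q/2}\log N$. Since $W\ge c$ and $q-2>-1/2$,

$$\mathbb E\Sigma_N\le C\big(T+[h]+[2-h]\big)\le CN^{3/4+\epsilon}\log N.$$

Hence $\Sigma_N\le N^{3/4+2\epsilon}$ with probability tending to one. Suppose that this holds.

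For complex $\lambda$ with $|\lambda|=2$, (4.1), (2.2) and Lemma 4.4 show that one step multiplies

$$|X_k(\lambda)|/\sqrt{a_k}+|P_k(\lambda)|/\sqrt{b_k}$$

by at most $1+CW_k^{-1/2}$. So $|X_N|\le C\exp(C\Sigma_N)$ on this circle. Let $d=\lceil N^{3/4+3\epsilon}\rceil$. By Cauchy's estimates, for large $N$ the Taylor polynomial of $X_N$ of degree $d$ at $0$ is within $2^{-d/2}$ of $X_N$ on $[0,1]$. Its value at $0$ is $1$, so (4.2) gives

$$Q_N\ge\int_0^\eta X_N^2\lambda^\epsilon\,d\lambda\ge cN^{-(3/4+3\epsilon)(2+2\epsilon)}.$$

Choose $\epsilon$ so that $(3/4+3\epsilon)(2+2\epsilon)<3/2+\epsilon'$.

Finally, replace $\mathsf M$ by its Gauss quadrature with $N+2$ nodes. The nodes lie in $(0,1)$, and all moments up to degree $2N+3$ are preserved. So $R$, $Q_N$ and the coefficients of the first $N$ steps are unchanged. □

## 5 Comparison with Other Parameters

The upper bound extends to the FR method when the errors are unbiased.

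**Proposition 5.1.** *Use $\beta^{FR}$ in Algorithm 2.1, and suppose that $\mathbb Ee_k=0$ and $|e_k|\le\sigma\le0.15$. Then $\mathbb E[f(x_N)-f^*]\le CLR^2N^{-3/2}$ on every convex quadratic that has a minimizer.*

*Proof.* Now put $p_k=d_k/a_k$ and $t_k=-g_k^Tp_k$. Then

$$x^+=x+(1-e)tp/b,\qquad p^+=p-g^+/a^+,\qquad t^+=1+et,$$

and $\frac{1-2\sigma}{1-\sigma}\le t\le\frac1{1-\sigma}$, as in [1]. In the proof of Lemma 3.1, the factor $1+e$ becomes $t(1+e)$ in the first half-step and $1+2et$ in the second. That proof applies with $\chi=1$ and

$$\Gamma=\frac{1+\sigma}{(1-\sigma)(1-2\sigma)}<2.$$

Drop the subscript $A$, and put $I=W+(2t-1)m+t(t-1)\nu$. The computation of Lemma 2.2 gives

$$\Delta I=-2et(\rho^+-\nu)+et(1+et)\Delta\nu.$$

Let $\dot\rho=2(m_{A^2}-\rho m)/(1+W)$ and $\dot\nu=-2(m_{A^2}-\nu m)/(1+W)$. For large $W$, their increments are $O(1/W)$, and

$$\Delta\rho=(1-e)t\dot\rho+O(1/W),\qquad\Delta\nu=\dot\nu+O(1/W).$$

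Thus $\mathcal DI=s^2t^2(2\dot\rho+\dot\nu)+O(1/W)$. With $K=(1-s^2)^{-1}$, we also have $\mathcal Dt=1-t$ and $\mathcal D(t^2)=(K-t^2)/K$. Hence

$$J=I+s^2K\big[(t^2-K)(2\dot\rho+\dot\nu)-2(t-1)\dot\rho-2\rho-\nu\big]$$

satisfies $J=W+O(1+\sqrt W)$ and $\Delta J=O(1)$, and $\mathcal DJ=O(1/W)$ for large $W$. As in Lemma 3.2, $\mathbb EW_k^2\le C(1+k)$. We conclude as in Theorem 3.3. □

No such theorem holds for the damped class over all the error laws allowed in (1.6).

**Proposition 5.2.** *Let $\beta_k$ satisfy (1.3), and let the errors be any sequence in $[e_-,e_+]\subset(-1,0)$. Take $A=\operatorname{diag}(1,1/N)$ and $g_0=(1,1)^T$. Then $f(x_N)\ge cR^2/N$ for all large $N$, where $c$ depends only on $\mu$ and $e_\pm$.*

*Proof.* With $p=d/(-g^Td)$, condition (1.3) gives

$$p^+=\varrho p-(1+\varrho|e|)g^+/a^+,\qquad0\le\varrho\le\bar\varrho=(1+\mu|e_+|)^{-1}<1.$$

In coordinates, put $t=-g^{(2)}p^{(2)}$ and $z=|g^{(1)}/g^{(2)}|$. We show by induction that

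$$(1+z^2)^{-1}\le t\le1-c_0,\qquad z\le K,$$

for suitable $c_0$ and $K$ and all large $N$. Under these bounds, one step multiplies $g^{(2)}$ by $1+O(1/N)$, and

$$z^+=z\,\frac{t+|e|}{1-t}\,(1+O(1/N)),\qquad t^+=\varrho t\,(1+O(1/N))+\frac{1+\varrho|e|}{1+(z^+)^2}.$$

The lower bound on $t^+$ is immediate. Since $z^2\ge(1-t)/t$, we have $(1+(z^+)^2)^{-1}\le(1-t)/(1+2|e|)+O(1/N)$. Therefore

$$t^+\le\max\Big\{\bar\varrho,\frac{1+|e_+|}{1+2|e_+|}\Big\}+O(1/N)\le1-c_0,$$

where $c_0$ is defined by setting the maximum equal to $1-2c_0$.

Next, $z^+\le3z/c_0$. Choose $K_0$ and $\ell$ so large that $\ell$ consecutive steps with $z\ge K_0$ force $t<(1-|e_-|)/4$. This is possible because $\bar\varrho<1$. From then on $z^+\le z$ as long as $z\ge K_0$. So $K=K_0(3/c_0)^{\ell+1}$ closes the induction.

It follows that $|g_N^{(2)}|\ge c$. Hence $f(x_N)\ge cN$, while $R^2=1+N^2$. □

For example, let the errors be uniform on $[-0.1,-0.05]$. The worst-case expected gap of the DY method is then $LR^2N^{-3/2+o(1)}$. For the methods of [5, 10, 20] it is at least $cLR^2/N$.

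## 6 Conclusion

On convex quadratics, the DY method remains accelerated under independent, identically distributed line search errors of fixed size. Under Assumption 4.1 and the condition $1+e_+<2(1+e_-)$, its worst-case expected gap is $LR^2N^{-3/2+o(1)}$. The exponent arises because the inverse step length grows like a random walk. The damping in (1.3) can remove this acceleration.

The error model is an idealization, since practical line searches are deterministic, and our nonquadratic result is local. We have not proved (1.6) for wider error ranges, a matching lower bound for the FR method, or a lower bound for the class (1.3) under errors of both signs.
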